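# Tilting vectors and necessary conditions for set covering facets: a worst-case analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rank inequality of a set covering instance on $n$ elements is a facet exactly when it has no non-null tilting vector. Several known necessary conditions for facets amount to excluding tilting vectors with few distinct values or with small integer entries. We determine how large a face such conditions guarantee. The condition of Lamothe, Contardo and Gruson, which excludes two-valued tilting vectors, guarantees dimension $(2+o(1))\log n/\log\log n$ and no more. For $3\le q\le n$, excluding all tilting vectors with at most $q$ values guarantees dimension $\max\{q,\,2n\log q/(\log n+2\log q)\}$, up to a factor $1+o(1)$ if $q\to\infty$ and a factor $2+o(1)$ in general. We also show that the bound given by Siegel's lemma on the smallest integer tilting vector has the best possible exponent, for every number of degrees of freedom. All our examples can be taken to be vertex cover instances, provided that $q=o(n)$ in the second result.

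**Keywords:** Set covering, vertex cover, rank inequalities, tilting vectors, Siegel's lemma

## 1 Introduction

A set covering instance consists of a ground set $\mathcal E$ of $n$ elements and a family $\mathcal S$ of subsets of $\mathcal E$. A cover is a set of elements meeting every member of $\mathcal S$, and the set covering polytope is the convex hull of the incidence vectors of the covers. If $\gamma$ is the size of a minimum cover, then the *rank inequality*

$$\sum_{e\in\mathcal E}x_e\ \ge\ \gamma \tag{1}$$

is valid for this polytope. When $\mathcal S$ is the edge set of a graph, we obtain the vertex cover problem, which is the stable set problem with complemented variables.

Combinatorial conditions for (1) to be a facet have a long history. For graphs, Chvátal (1975) gave a sufficient condition based on critical edges, and Balas and Zemel (1977) gave a necessary one based on critical cutsets. The set covering versions are due to Sassano (1989) and to Cornuéjols and Sassano (1989), respectively.

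Lamothe et al. (2023) unified these conditions through *tilting vectors*. For (1), these are the weightings of $\mathcal E$ that give weight zero to every minimum cover. The dimension $f$ of their space is the number of *degrees of freedom* of the inequality, which is a facet if and only if $f=0$. Lamothe et al. show that a non-critical cutset yields a tilting vector with two values. Their Proposition 8 strengthens the cutset condition and, applied to (1), excludes every two-valued tilting vector. When $\gamma=2$, their Theorem 9, which extends a result of Balas and Ng (1989), shows that excluding the tilting vectors with entries in $\{0,\pm1\}$ characterizes facets.

These results suggest two hierarchies of stronger necessary conditions. One can exclude the tilting vectors with at most $q$ values, or the integer tilting vectors with entries in $[-H,H]$. In this work, we measure how far each hierarchy goes by the dimension that it guarantees for the face induced by (1). Our contributions are the following.

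- **Two values (Theorem 2).** The least dimension compatible with the condition of Lamothe et al. is $(2+o(1))\log n/\log\log n$. Graphs attain this bound.
- **More values (Theorem 3).** For $3\le q\le n$, the least dimension is
$$\varphi(n,q)=\max\Big\{q,\ \frac{2n\log q}{\log n+2\log q}\Big\},$$
up to a factor $1+o(1)$ if $q\to\infty$ and a factor $2+o(1)$ in general. Graphs attain the upper bound if $q=o(n)$. Thus a third value raises the guarantee to order $n/\log n$, while even $\lfloor 2n/3\rfloor$ values can leave $(1/3-o(1))n$ degrees of freedom undetected.
- **Small entries (Theorem 1).** A non-null integer tilting vector with entries in $[-H,H]$ exists whenever $(H+1)^f>(11\sqrt n)^{n-f}$. For fixed $\varepsilon>0$ and large $n$, some graph with exactly $f$ degrees of freedom has none whenever $(H+1)^f\le n^{(1/2-\varepsilon)(n-f)}$.

The closest earlier results concern matrices and hypergraphs. Our existence arguments follow Siegel's lemma (see Bombieri and Vaaler, 1983) and the work of Alon and Berman (1986) on indecomposable regular hypergraphs. Alon and Vũ (1997), building on Håstad (1994), showed that the latter bound is asymptotically tight. At the level of matrices, their work gives the constant in Theorem 2 and the case $f=1$ of Theorem 1. For fixed $H$, matrices without small kernel vectors are the detecting matrices of coin weighing (Erdős and Rényi, 1963; Lindström, 1965; see also Kilic et al., 2022). Beck (2017) proved that Siegel's lemma is sharp up to a constant factor when the unknowns substantially outnumber the equations.

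We go beyond these results in three ways. First, Theorem 3 allows arbitrary real values and covers the whole range of $q$. We know of no earlier result of this kind. Second, Theorem 1 covers all $f$ and $H$ with one explicit construction. Third, our matrices are realized by the *complete* family of minimum vertex covers of an unweighted graph, with no loss in the leading constants.

Section 2 fixes the notation. Section 3 proves that faces of low dimension have simple tilting vectors. Section 4 constructs graphs with a prescribed space of tilting vectors. Section 5 proves the three theorems, and Section 6 lists the cases left open.

## 2 Notations and preliminaries

We assume that $\mathcal S$ is non-empty and that its members have at least two elements. The polytope is then full-dimensional and $\gamma\ge1$. Logarithms are in base 2. We identify sets with their incidence vectors, write $\mathbb 1$ for the all-ones vector, and let $v(E)=\sum_{e\in E}v_e$.

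**Definition 1** (Lamothe et al. (2023)). A tilting vector of (1) is a vector $\beta\in\mathbb R^{\mathcal E}$ such that $\beta(c)=0$ for every minimum cover $c$.

We let $d=n-f$, which is the rank of the family of minimum covers.

**Proposition 1** (Lamothe et al. (2023), Theorem 2). *The face induced by (1) has dimension $n-f-1=d-1$.*

A vector is *$q$-valued* if it is non-null and has at most $q$ distinct entries. It is *$H$-small* if it is non-null and its entries are integers in $[-H,H]$. A *splitting set* is a non-empty proper subset of $\mathcal E$ that meets all minimum covers in the same number of elements. Proposition 8 of Lamothe et al. (2023) says that (1) is not a facet if a splitting set exists.

**Lemma 1.** *There is a splitting set if and only if there is a 2-valued tilting vector.*

**Proof.** If $E$ is a splitting set with intersection size $\kappa$, then $\gamma\mathbb 1_E-\kappa\mathbb 1$ is a 2-valued tilting vector. Conversely, a non-null tilting vector is not constant, since $\gamma\ge 1$. If it equals $a$ on $E$ and $a'\ne a$ elsewhere, then $(a-a')|c\cap E|=-a'\gamma$ for every minimum cover $c$. □

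The tilting vectors of a graph are those of its vertex cover instance. Its minimum covers are the complements of its maximum stable sets. Hence both $d$ and the splitting sets are unchanged if we define them with maximum stable sets instead. Moreover, a vector has the same sum on all maximum stable sets if and only if it is a tilting vector plus a multiple of $\mathbb 1$.

## 3 Existence of simple tilting vectors

In this section, we show that a face of low dimension forces a simple tilting vector. Both arguments are classical and apply to every set covering instance. The first is a form of Siegel's lemma.

**Proposition 2.** *Let $H\ge1$ be an integer. If there is no $H$-small tilting vector, then $(H+1)^f\le(11\sqrt n)^{d}$.*

**Proof.** Let the rows of $M$ be $d$ linearly independent minimum covers. Then $\ker M$ is the space of tilting vectors, so $y\mapsto My$ is injective on $\{0,\dots,H\}^n$.

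Take $y$ uniformly in this set and let $\mu$ be the mean of $My$. Each coordinate of $My$ has variance at most $n(H+1)^2/12$. By Markov's inequality, at least half of the vectors $y$ satisfy $\|My-\mu\|_1\le d(H+1)\sqrt{n/3}$. The unit cubes centered at these integer points $My$ have disjoint interiors and lie in an $\ell_1$-ball of radius $d(H+1)\sqrt n$. Comparing volumes gives

$$\tfrac12(H+1)^n\le\frac{\big(2d(H+1)\sqrt n\big)^d}{d!}\le\big(2e(H+1)\sqrt n\big)^d .$$

The result follows since $4e<11$. □

The second argument is of the type used by Alon and Berman (1986).

**Proposition 3.** *If there is no splitting set, then $n\le 2^d\,d^{\,1+d/2}$.*

**Proof.** Fix $d$ linearly independent minimum covers. Every minimum cover is an affine combination of them, since all have size $\gamma$. The *type* $\tau\in\{0,1\}^d$ of an element records which of these covers contain it. Let $w_\tau$ be the number of elements of type $\tau$.

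The vector $w$ lies in the cone of vectors $v\ge0$ for which $\sum_\tau v_\tau\tau$ is a constant vector. This cone is defined by $d-1$ equations with coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $d$ non-null entries, each at most $d^{d/2}$.

Write $w=\sum_j\lambda_jv^j$ with $\lambda_j\ge0$, using at most $2^d$ such generators. If some $\lambda_j>1$, then $v^j\le w$ and $v^j\ne w$, so choosing $v^j_\tau$ elements of each type $\tau$ gives a splitting set. Hence all $\lambda_j\le1$, which gives the bound on $n=\|w\|_1$. □

## 4 Graphs with prescribed tilting vectors

In this section, we turn linear systems into graphs. To preserve the leading constants, we may add only a small number of vertices to the unknowns of the system.

**Definition 2.** A graph *realizes* a matrix $A$ if the columns of $A$ are among its vertices and restriction to these vertices is a bijection from its tilting vectors onto $\ker A$.

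### 4.1 From staircase matrices to graphs

**Definition 3.** A 0/1 matrix is a *staircase with $T$ steps of size $b$* if its columns can be partitioned into $U_0,\dots,U_{T-1}$ and its rows into $\mathcal R_0,\dots,\mathcal R_{T-1}$ so that every part has at most $b$ members and every row of $\mathcal R_h$ is supported in $U_h\cup U_{h+1}$. Here $U_T=\emptyset$.

The construction below encodes choices by cliques, as in the usual reduction from satisfiability to stable sets (Karp, 1972). It ties the auxiliary vertices together by single exchanges, as in the conditions of Chvátal (1975) and Sassano (1989). The saving comes from letting many rows share the same auxiliary vertices.

**Proposition 4.** *Let $M$ be a staircase with $N$ columns and $T$ steps of size $b$. For every $n\ge N+T+44b\sqrt T$, some graph on $n$ vertices realizes $M$. In this graph:*

*(i) every vertex lies in a maximum stable set;*

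*(ii) every tilting vector has a null entry and has sum zero;*

*(iii) the tilting vector extending $y\in\ker M$ has its other entries in $\{0,-y(U_0),\dots,-y(U_{T-1})\}$.*

**Proof.** **Step 1. Preparing the matrix.** Add a new null column to each $U_h$. Then add to $\mathcal R_h$ the incidence vector of the enlarged $U_h$. Each kernel vector $y$ extends uniquely, with the values $-y(U_h)$ on the new columns. From now on, $M$ denotes the enlarged matrix. Its kernel vectors have sum zero and it has no null column. We use the same letter for a row and its support.

Let $k=2(b+1)$. Color the columns of each $U_h$ with distinct colors, taken from the first half of $\{1,\dots,k\}$ if $h$ is even and from the second half otherwise. No row contains two columns of the same color.

Let $t=\lceil\sqrt T\rceil$. Give the $i$-th row $R$ of $\mathcal R_h$ the two labels

$$\pi(R)=\lfloor h/t\rfloor,\qquad \sigma(R)=\big(h\bmod (t+1),\ i\big).$$

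Together, the labels determine the row. They also satisfy

$$\sigma(R')=\sigma(R),\quad R'\ne R,\quad \pi(R'')=\pi(R)\quad\Longrightarrow\quad R'\cap R''=\emptyset. \tag{2}$$

Indeed, the steps $h,h',h''$ of these rows satisfy $|h'-h|\ge t+1$ and $|h''-h|\le t-1$, so $|h'-h''|\ge2$.

**Step 2. One stable set per row.** Let $Z$ consist of the following new vertices:

- a vertex $a_\pi$ of color $k+1$ for each label $\pi$;
- a vertex $s_\sigma$ of color $k+2$ for each label $\sigma$;
- a vertex $z_{\pi,\kappa}$ of color $\kappa$ for each label $\pi$ and each $\kappa\le k$;
- any number of padding vertices of color 1.

For each row $R$, let

$$S_R=R\cup\{a_{\pi(R)},s_{\sigma(R)}\}\cup\{z_{\pi(R),\kappa}:\ \kappa\le k\text{ and no column of }R\text{ has color }\kappa\}.$$

This set has exactly one vertex of each of the $m=k+2$ colors. Let $G_0$ be the graph on the columns and $Z$ in which two vertices are adjacent unless some $S_R$ contains both. Every color class is a clique.

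We claim that every stable set $S$ of size $m$ in $G_0$ is one of the sets $S_R$. It contains some $a_\pi$ and some $s_\sigma$. These are non-adjacent, so a unique row $R$ has the labels $\pi$ and $\sigma$. Consider the other vertices of $S$.

- A column in $S$ lies in a row $R'$ with label $\sigma$ and in a row $R''$ with label $\pi$. By (2), $R'=R$.
- A vertex $z_{\pi',\kappa}$ in $S$ has $\pi'=\pi$, since it is not adjacent to $a_\pi$. It lies in some $S_{R'}$ together with $s_\sigma$, and $R'$ then has the labels of $R$.
- No padding vertex is in $S$, since it is adjacent to all other vertices of $G_0$.

Thus $S\subseteq S_R$, which proves the claim.

**Step 3. Tying the auxiliary vertices.** Add a cycle $C$ of length $2m+1$ and fix a stable set $O=\{o_1,\dots,o_m\}$ of $C$. Join every vertex of $C$ to every vertex of $G_0$, except that $o_\kappa$ is not joined to the vertices of $Z$ whose color differs from $\kappa$. Call this graph $G$ and its vertex set $V$.

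A stable set meeting $C\setminus O$ lies in $C$. The vertices outside $C\setminus O$ are covered by $m$ cliques, namely each color class $\kappa$ together with $o_\kappa$. Hence the maximum stable sets of $G$ have size $m$. Those disjoint from $C$ are the sets $S_R$. The others contain no column, and they include:

- the maximum stable sets of $C$;
- the sets $(O\setminus\{o_\kappa\})\cup\{z\}$, for $z\in Z$ of color $\kappa$.

This proves (i).

**Step 4. The tilting vectors.** A tilting vector $\beta$ has the same sum on all maximum stable sets. Any two consecutive vertices of $C$ are exchanged between two such sets, so $\beta$ equals a constant $\lambda$ on $C$. The second family above shows that $\beta=\lambda$ on $Z$ as well.

Let $y$ be the restriction of $\beta-\lambda\mathbb 1$ to the columns. From $\beta(S_R)=\beta(O)$ we get $y(R)=0$ for every row. Thus $y\in\ker M$, and $y$ has sum zero. Then $0=\beta(V\setminus O)=(|V|-m)\lambda$, so $\lambda=0$.

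Conversely, a kernel vector extended by zeros has sum zero on $V$ and on every maximum stable set, so it is a tilting vector. This proves the realization, (ii) and (iii).

Without padding, the number of vertices other than the $N+T$ columns is at most

$$t+(t+1)(b+1)+2t(b+1)+(4b+9)\le22tb\le44b\sqrt T.$$

Padding brings the total to $n$. □

### 4.2 Removing large coefficients

We now simulate integer coefficients by 0/1 columns. The idea is that $a$ lines through a point $x$ of an affine plane, with $x$ removed, form a 0/1 vector equal to $-a\,e_x$ modulo the span of the lines. Here $e_x$ is the unit vector of $x$.

**Lemma 2.** *Let $p$ be a prime and $K$ an integer with $1\le K<p$. Let $A$ be an integer matrix with $r\le p^2-Kp$ rows, entries in $[-K,K]$, and at most one non-null entry per column. There are 0/1 matrices $A'$ and $B$ with $p^2$ rows such that:*

*(i) $A'$ has the same column set as $A$, the null columns of $A$ are null in $A'$, and $B$ has $p^2-r$ columns;*

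*(ii) for every $y$, the system $A'y+Bz=0$ has a solution $z$ if and only if $Ay=0$;*

*(iii) this solution is unique, it is integer if $y$ is, and $\|z\|_\infty\le(K+1)\|y\|_1$.*

**Proof.** Index the rows by the points of $\mathbb F_p^2$ and choose $K$ directions. Let $\mathcal L$ consist of $\mathbb 1$ and the $K(p-1)$ lines in these directions that avoid the origin.

The family $\mathcal L$ is linearly independent. To see this, sum a vanishing linear combination over a line $\ell$ in a chosen direction. The contributions of $\mathbb 1$ and of the other directions do not depend on which parallel line $\ell$ is used. Hence all lines in this direction have the same coefficient as the one through the origin, namely zero.

Complete $\mathcal L$ to a basis with unit vectors. At least $p^2-Kp$ of them are needed. Select $r$ of them, $e_{x_1},\dots,e_{x_r}$, and let the columns of $B$ be all the other basis vectors.

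For a point $x$ and $1\le a\le K$, let $\ell_1,\dots,\ell_a$ be the lines through $x$ in the first $a$ directions. Define

$$g(x,-a)=\mathbb 1_{\ell_1}+\dots+\mathbb 1_{\ell_a}-a\,e_x,\qquad g(x,a)=\mathbb 1-g(x,-a).$$

These are 0/1 vectors because the lines meet only at $x$. A line through the origin equals $\mathbb 1$ minus its parallels. Hence, for $1\le|a|\le K$, the vector $g(x,a)-a\,e_x$ is an integer combination of $\mathcal L$ with coefficients at most $K+1$ in absolute value.

To obtain $A'$, replace each column of $A$ having an entry $a\neq0$ in row $i$ by $g(x_i,a)$, and keep the other columns null. Then $A'y$ equals $\sum_i(Ay)_i\,e_{x_i}$ plus a combination of $\mathcal L$. The coefficients of this combination are at most $(K+1)\|y\|_1$ in absolute value, and they are integers if $y$ is. Reading coordinates in the basis gives (ii) and (iii). □

We call an integer matrix a *chain* if each column has either one non-null entry, or two that lie in consecutive rows.

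**Proposition 5.** *The following holds for all large $n$. Let $A$ be a chain with at most $n$ rows and at most $n-n/\log^{3/2}n$ columns. Suppose that each row has at most $\log n$ non-null entries, all at most $\sqrt n/\log^5n$ in absolute value. Then some graph on $n$ vertices realizes $A$ and satisfies (i) and (ii) of Proposition 4. Moreover, the tilting vector $\beta$ extending an integer $y\in\ker A$ is integer, and $\|\beta\|_\infty\le n^3\|y\|_\infty$.*

**Proof.** Take a prime $p$ between $\sqrt n/\log^3n$ and $2\sqrt n/\log^3n$. Let $K=\lfloor\sqrt n/\log^5n\rfloor$ and $r=p^2-Kp\ge p^2/2$. Cut the rows of $A$ into consecutive segments of $2r$ rows, the last one possibly shorter. There are $T\le2n/p^2$ segments.

Split each segment into its odd rows and its even rows. Each half has at most one non-null entry per column. Apply Lemma 2 to each half, with its own new columns $B$, and stack the resulting systems. This gives a 0/1 matrix $M$ whose kernel restricts bijectively onto $\ker A$. The number of new columns is at most $2TKp+2p^2=O(n/\log^2n)$.

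Let $\mathcal R_h$ be the $2p^2$ rows coming from segment $h$. Let $U_h$ contain the new columns of this segment and the columns of $A$ whose last non-null entry lies in it. Then $M$ is a staircase with $T$ steps of size $b=O(p^2\log n)$, and

$$T+44b\sqrt T=O(p\sqrt n\log n)=O(n/\log^2n).$$

Proposition 4 therefore applies. The last assertion follows from Lemma 2(iii) and Proposition 4(iii). □

## 5 Limits of necessary conditions for facets

In this section, we show that the bounds of Section 3 are essentially the only guarantees that simple tilting vectors provide. We treat small entries first, then two values, and finally any number of values.

### 5.1 Tilting vectors with small entries

**Theorem 1.** *Let $H\ge1$ and $1\le f<n$ be integers.*

*(i) If $(H+1)^f>(11\sqrt n)^{n-f}$, then every rank inequality on $n$ elements with $f$ degrees of freedom has an $H$-small tilting vector.*

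*(ii) Let $0<\varepsilon<1/2$ and $n\ge n_0(\varepsilon)$. If $(H+1)^f\le n^{(1/2-\varepsilon)(n-f)}$, then there is a graph on $n$ vertices whose rank inequality has exactly $f$ degrees of freedom and no $H$-small tilting vector.*

**Proof.** Part (i) is Proposition 2. For (ii), we write one equation with very large coefficients as a chain, using carries. The hypothesis gives $f\le\frac d2\log n$, and hence $d\ge n/\log n$.

**Parameters.** If $H+1\le\log n$, let $g=H+1$ and $h=1$. Otherwise, let $g=2$ and $h=\lceil\log(H+1)\rceil$. In both cases,

$$g\le\log n,\qquad g^h>H,\qquad h\log g\le(1+o(1))\log(H+1).$$

Let $k$ be the largest integer with $g^k\le\sqrt n/\log^5n$, so that $k\log g=(1/2-o(1))\log n$. The error terms are uniform in $H$ and $f$. For large $n$, we get

$$r:=\lfloor hf/k\rfloor\le(1+o(1))(1-2\varepsilon)d\le(1-\varepsilon)d .$$

**The system.** The unknowns are $y_0,\dots,y_f$ and $c_1,\dots,c_r$. With the convention $c_0=c_{r+1}=0$, the equations are

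$$c_i-g^kc_{i+1}+\sum_{j:\ \lfloor hj/k\rfloor=i}g^{hj-ki}\,y_j=0\qquad(i=0,\dots,r). \tag{3}$$

Their matrix is a chain with $r+1\le n$ rows. Each row has at most $k+2\le\log n$ non-null entries, all at most $g^k$ in absolute value. There are $f+1+r\le n+1-\varepsilon n/\log n$ columns. By Proposition 5, a graph on $n$ vertices realizes this matrix.

**Its solutions.** Multiplying equation $i$ by $g^{ki}$ and summing gives

$$\sum_{j=0}^f g^{hj}y_j=0. \tag{4}$$

The first $r$ equations of (3) determine the $c_i$ linearly from $y$, and the last one is then equivalent to (4). Thus the kernel has dimension $f$. In a non-null integer solution we have $y\ne0$, and by (4) its first non-null entry is divisible by $g^h>H$. Hence no tilting vector is $H$-small. □

Two special cases illustrate the theorem. For fixed $H$, excluding the $H$-small tilting vectors guarantees dimension $(2+o(1))\,n\log(H+1)/\log n$ and no more. For $1\le f\le n/2$, the least maximum norm of a non-null integer tilting vector is $n^{(1/2+o(1))(n-f)/f}$ in the worst case.

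### 5.2 The necessary condition of Lamothe et al. (2023)

Let $\Delta(n,q)$ be the least dimension of the face induced by (1), over all instances on $n$ elements with no $q$-valued tilting vector.

**Theorem 2.** *We have $\Delta(n,2)=(2+o(1))\log n/\log\log n$. The same estimate holds if only graphs are considered.*

**Proof.** The lower bound follows from Lemma 1 and Proposition 3. For the upper bound, we tilt the rank inequality of a small graph, replace the resulting coefficients by copies of vertices, and adjust the number of vertices.

Fix $\varepsilon>0$. Let $N=\lceil(2+\varepsilon)\log n/\log\log n\rceil$ and $K=\lfloor\sqrt N/\log^5N\rfloor$. Let $r$ be the largest integer with $N^6K^r\le n$. Then $r\le(2+o(1))\log n/\log\log n$. Proposition 5 therefore gives a graph $G$ on $N$ vertices realizing the system $y_{i+1}=Ky_i$, $0\le i<r$. Its tilting vectors are the multiples of an integer vector $\beta$ that has $0$, $1$ and $K^r$ among its entries and satisfies $\|\beta\|_\infty\le N^3K^r$. Since $\beta$ has sum zero, $\beta(S)=0$ for every maximum stable set $S$.

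**Step 1. Tilting.** Let $m$ be the stability number of $G$. Among the stable sets $S$ with $\beta(S)>0$, let $S^*$ minimize $(m-|S|)/\beta(S)$. Note that $|S^*|<m$. Define

$$w^\circ=\beta(S^*)\,\mathbb 1+(m-|S^*|)\,\beta .$$

Every stable set $S$ satisfies $w^\circ(S)\le m\beta(S^*)$, with equality for $S^*$ and for the maximum stable sets. Every vertex lies in one of these tight sets and can be deleted from it, so $w^\circ\ge0$. Let $w$ be $w^\circ$ divided by the greatest common divisor of its entries.

The vectors with the same sum on all maximum stable sets form the plane spanned by $\mathbb 1$ and $\beta$. Requiring the same sum on $S^*$ excludes $\mathbb 1$. Hence the only vectors with the same sum on all stable sets of maximum $w$-weight are the multiples of $w$.

Write $w=\lambda\mathbb 1+\nu\beta$. Since $\beta$ takes the values 0 and 1, the numbers $\lambda\ge0$ and $\nu>0$ are integers. Thus

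$$\|w\|_\infty\ge K^r\ge n/N^7,\qquad \|w\|_1\le2N^5K^r\le n/2 .$$

**Step 2. Copying vertices.** Replace each vertex $v$ by $w_v$ pairwise non-adjacent copies, and join the copies of adjacent vertices. The maximum stable sets of the new graph $G_1$ are obtained by taking all copies of a stable set of maximum $w$-weight. Their rank is therefore at most $N$.

Suppose that a set $E$ meets them all equally, and let $w'_v$ count the copies of $v$ in $E$. By Step 1, $w'$ is a multiple of $w$. It is an integer vector with $0\le w'\le w$, and the entries of $w$ are coprime, so $w'\in\{0,w\}$. Thus $G_1$ has no splitting set. It has $n_1\le n/2$ vertices and stability number $m_1\ge n/N^7$.

**Step 3. Doubling.** Suppose that $G_j$ has $n_j$ vertices, stability number $m_j$ and no splitting set. In a 5-cycle, substitute $G_j$ for one vertex and edgeless graphs on $m_j$ vertices for the other four, joining consecutive parts completely. Call the result $G_{j+1}$. Its maximum stable sets are the unions of maximum stable sets of two non-consecutive parts. Hence $m_{j+1}=2m_j$ and $n_{j+1}=n_j+4m_j$, and the rank grows by at most 4.

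If $E$ meets all these sets equally, then it meets all maximum stable sets of $G_j$ equally. So it contains none or all of $G_j$. Let $e_i$ be the size of its intersection with a maximum stable set of part $i$. The sums $e_i+e_{i+2}$, with indices modulo 5, are equal, so the $e_i$ are equal. Their common value is $0$ or $m_j$. Thus $G_{j+1}$ has no splitting set.

**Step 4. Reaching $n$ vertices.** Let $j$ be the largest index with $n_j+m_j\le n$. Then $j=O(\log N)$ and $m_j\le n-n_j<6m_j$. Arrange $n-n_j$ new vertices on a line and cover them by at most six intervals of $m_j$ vertices. Join two new vertices unless one of the intervals contains both, and join every new vertex to all of $G_j$.

The maximum stable sets are now those of $G_j$ and the intervals. A set meeting them all equally has intersection size $0$ or $m_j$, so it is not a splitting set. The graph has $n$ vertices and $d\le N+4j+6=(1+o(1))N$. Since $\varepsilon$ is arbitrary, the theorem follows. □

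A non-critical cutset yields a splitting set (Lamothe et al., 2023, proof of Proposition 6). These graphs therefore also satisfy the condition of Cornuéjols and Sassano (1989).

### 5.3 Tilting vectors with at most $q$ values

**Theorem 3.** *Uniformly for $3\le q\le n$,*

$$\Big(\frac{\log\lceil q/2\rceil}{\log q}-o(1)\Big)\varphi(n,q)\ \le\ \Delta(n,q)\ \le\ (1+o(1))\,\varphi(n,q).$$

*If $q=o(n)$, the upper bound is attained by graphs.*

The ratio $\log\lceil q/2\rceil/\log q$ is at least $1/2$ and tends to 1 as $q\to\infty$.

The upper bound uses a random matrix. Since the $q$ values are arbitrary, we cannot take a union bound over vectors. We take one over subspaces instead, and we count them with an inverse Littlewood–Offord theorem. For a real vector $y$, let $\rho(y)=\max_a\Pr(\xi\cdot y=a)$, where $\xi$ is a uniform 0/1 vector.

**Theorem 4** (Nguyen and Vu (2011), Theorem 2.5). *For every $C>0$, there are constants $r_0$ and $C_0$ such that the following holds for large $m$. Let $y\in(\mathbb Z\setminus\{0\})^m$ satisfy $\rho(y)\ge m^{-C}$, and let $\sqrt m\le m'\le m$. Then there are $r\le r_0$, reals $g_1,\dots,g_r$ and positive integers $L_1,\dots,L_r$ such that all but at most $m'$ entries of $y$ have the form $\sum_ik_ig_i$ with integers $|k_i|\le L_i$, and*

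$$\prod_{i=1}^r(2L_i+1)\le C_0\,\rho(y)^{-1}(m')^{-r/2}.$$

**Lemma 3.** *Let $0<\varepsilon\le1$, $N\ge N_0(\varepsilon)$ and $3\le q\le N$. There is a 0/1 matrix $M$ with $N$ columns and $D=\lceil(1+\varepsilon)\varphi(N,q)\rceil$ rows such that every row sum is within $N^{2/3}$ of $N/2$, and $My$ is not a constant vector for any $q$-valued $y$.*

**Proof.** Write $\varphi=\varphi(N,q)$. Its definition gives

$$q\le\varphi\le N,\qquad \varphi\ge N/\log N,\qquad q^N\le(q\sqrt N)^{\varphi}. \tag{5}$$

Choose $M$ uniformly at random. By Hoeffding's inequality, the row sums are as required with probability $1-o(1)$.

Call $y$ *bad* if it is $q$-valued and $My$ is constant. The vectors that are constant on the classes of a given partition and have $My$ constant form a rational subspace. It is therefore enough to exclude bad integer vectors. We use the following row exposure argument, which is standard for random matrices (see Kahn et al., 1995).

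**Claim.** *Let $W$ be a fixed subspace with $\dim W<s\le D$. The probability that $W$ contains a vector $y$ with $\rho(y)\le\rho_0$ and $My$ constant is at most $\binom Ds\rho_0^{D-s}$.*

Indeed, the system $My=a\mathbb 1$ in the unknown $(y,a)\in W\times\mathbb R$ is implied by some $s$ of its equations. Fix the indices of these rows and expose them. If they have a solution with $\rho(y)\le\rho_0$, select one. Each of the other rows must satisfy this solution, and does so independently with probability at most $\rho_0$. This proves the claim.

Let $C=4/\varepsilon$, $\eta=\varepsilon/12$ and $N'=\lceil N^{1-\eta}\rceil$. By (5), both $\binom N{N'}$ and $\binom Ds$ for $s=O(N')$ are $2^{o(\varphi)}$. We distinguish three kinds of bad integer vectors.

**Case 1: $\rho(y)<N^{-C}$.** Apply the claim with $s=q+1$ to the subspaces given by the partitions into at most $q$ classes. There are at most $q^N\le N^{3\varphi/2}$ of them, and $D-s\ge\varepsilon\varphi/2$. The total probability is at most $N^{3\varphi/2}\,2^D\,N^{-2\varphi}=o(1)$.

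**Case 2: $y$ has at most $N'$ non-null entries.** Every non-null vector has $\rho(y)\le1/2$. Apply the claim with $s=N'+1$ to the $\binom N{N'}$ coordinate subspaces of dimension $N'$. The total probability is at most $2^{o(\varphi)}2^{-D}=o(1)$.

**Case 3: $\rho(y)\ge N^{-C}$ and $y$ has more than $N'$ non-null entries.** Apply Theorem 4 to the non-null entries, with exponent $2C$ and $m'=N'$. We must have $r\ge1$. With $L=\prod_i(2L_i+1)$, we get, for large $N$,

$$\rho(y)\le\frac{C_0}{L\sqrt{N'}}\le(eL\sqrt N)^{-(1-2\eta)}=:\rho_0 .$$

Since $L\le C_0N^C$, there are $N^{O(1)}$ possible tuples $(r,L_1,\dots,L_r)$. Fix one.

Record a set of $N'$ coordinates containing the exceptional ones. For each other coordinate, record a tuple $(k_1,\dots,k_r)$ representing its entry, using the same tuple for equal entries. Letting the $g_i$ and the $N'$ recorded coordinates vary freely gives a subspace of dimension at most $N'+r_0$. It contains $y$ and depends only on the record.

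At most $q$ of the $L$ possible tuples are used. By (5), the number of ways to assign them is at most

$$L^N\le L^\varphi q^{N-\varphi}\le(L\sqrt N)^\varphi\qquad\text{if }L\le q,$$

$$\binom Lq q^N\le(eL/q)^\varphi(q\sqrt N)^\varphi=(eL\sqrt N)^\varphi\qquad\text{if }L>q.$$

Apply the claim with $s=N'+r_0+1$. We have $D-s\ge(1+\varepsilon/2)\varphi$ and $(1-2\eta)(1+\varepsilon/2)\ge1+\varepsilon/4$. The probability for the fixed $(r,L_1,\dots,L_r)$ is thus at most

$$2^{o(\varphi)}(eL\sqrt N)^{\varphi}\rho_0^{D-s}\le2^{o(\varphi)}N^{-\varepsilon\varphi/8}.$$

The sum over the $N^{O(1)}$ choices is $o(1)$. Hence, with probability $1-o(1)$, there is no bad vector. □

**Proof of Theorem 3.** **Lower bound.** Suppose that there is no $q$-valued tilting vector. The vectors that are constant on the classes of a partition into $q$ non-empty classes form a $q$-dimensional space. It meets the space of tilting vectors only in 0, so $d\ge q$.

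Next, let $H=\lceil q/2\rceil-1\ge1$. Every $H$-small vector is $q$-valued, so Proposition 2 gives

$$d\ \ge\ \frac{n\log\lceil q/2\rceil}{\log(11\sqrt n)+\log\lceil q/2\rceil}.$$

These two inequalities and Proposition 1 prove the lower bound.

**Upper bound for set covering.** Let $m=\lceil4n^{2/3}\rceil$ and $N=n-m$. If $q>N$, then $\varphi(n,q)=(1-o(1))n$, and we take the complete graph, whose rank inequality is a facet. Otherwise, take $M$ from Lemma 3.

The ground set consists of the columns of $M$ and a set $Z$ of $m$ further elements. Let $\gamma=\lfloor n/2\rfloor$. Declare a set to be a cover if it has more than $\gamma$ elements, or if it has exactly $\gamma$ elements and its intersection with the columns is a row of $M$. This family is closed under taking supersets. It is therefore the family of covers of the instance in which $\mathcal S$ consists of the complements of the non-covers. These complements have at least two elements.

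By the bound on the row sums, each row is completed to a minimum cover by between $1$ and $m-1$ elements of $Z$, which can be chosen freely. Hence a tilting vector $\beta$ equals a constant $\lambda$ on $Z$. Let $y$ be the restriction of $\beta-\lambda\mathbb 1$ to the columns. The remaining conditions on $\beta$ read $My=-\gamma\lambda\mathbb 1$.

If $\beta$ has at most $q$ values, then so does $y$. Lemma 3 gives $y=0$, and hence $\lambda=0$. Thus no tilting vector is $q$-valued. Moreover, $f\ge N+1-D$, so

$$d\le m+D\le(1+\varepsilon+o(1))\,\varphi(n,q).$$

**Upper bound for graphs.** Let $q=o(n)$, $\varepsilon\le1/4$ and $b=\max\{2q,\lceil n/\log^4n\rceil\}$. Since $q\le b/2$, the maximum defining $\varphi(b,q)$ is attained by its second term. Indeed, that term is at least $b/2$ if $q\ge\sqrt b$, and it is always at least $b/\log b\ge\sqrt b$. Since $\log b=(1-o(1))\log n$, we get

$$\frac nb\,\varphi(b,q)=(1+o(1))\,\varphi(n,q).$$

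Lemma 3 gives a matrix with $b$ columns and $D=\lceil(1+\varepsilon)\varphi(b,q)\rceil\le b$ rows. Form the block-diagonal matrix with $T=\lfloor(n-45\sqrt{nb})/b\rfloor$ copies of it. This is a staircase with $T$ steps of size $b$, and $T+44b\sqrt T\le45\sqrt{nb}$. By Proposition 4, a graph on $n$ vertices realizes it.

A tilting vector with at most $q$ values vanishes on every block by Lemma 3, so it is null. Also $f\ge T(b-D)$, which gives

$$d\le46\sqrt{nb}+\frac nb\,D .$$

It remains to check that $\sqrt{nb}=o(\varphi(n,q))$. If $b=\lceil n/\log^4n\rceil$, this follows from $\varphi(n,q)\ge n/\log n$. Otherwise $q\ge\sqrt n$, so $\varphi(n,q)\ge n/2$, while $b=o(n)$. Thus $d\le(1+\varepsilon+o(1))\varphi(n,q)$. In both constructions $\varepsilon$ is arbitrarily small, which completes the proof. □

## 6 Concluding remarks

We measured necessary conditions for the rank inequality by the dimension that they guarantee. The guarantee is sublogarithmic for two values and has order $n/\log n$ for any larger fixed number of values. It stays at $(2/3+o(1))n$ from $q=n^{1-o(1)}$ up to $q=2n/3$. In particular, a condition that only excludes $q$-valued tilting vectors cannot characterize rank facets unless $q=(1-o(1))n$.

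Three questions remain open. For fixed $q\ge3$, Theorem 3 leaves a gap of a factor at most 2 in the leading constant. For $q$ proportional to $n$, our examples are general set covering instances, and we do not know whether graphs attain the same bound. Finally, our graphs are dense, and the same conditions may guarantee more for graphs of bounded degree.
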